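# James–Stein estimation based on nonexpansive estimators: minimaxity and sparsity at a bounded cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every 1-Lipschitz estimator of a multivariate normal mean can be replaced by an exactly minimax estimator whose risk is larger by at most a universal constant, in every dimension and at every mean. The constant is at most 8 for convex penalized least squares, including the lasso with an arbitrary design. For one more unit of risk, the minimax estimator equals the original one outside an event of exponentially small probability, at every mean where the original improves on least squares by a fixed fraction. For any Lipschitz constant above 1, the cost of minimaxity can be proportional to the dimension.

## 1. Introduction

Suppose that we observe $z\sim N_d(\theta,\sigma^2I_d)$ and assess an estimator $\delta$ of $\theta$ by the risk
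$$R(\theta,\delta)=E\|\delta-\theta\|^2/\sigma^2,$$
where $\|\cdot\|$ is the Euclidean norm. The minimax value is $d$, the risk of $z$. So an estimator is minimax exactly when its risk nowhere exceeds $d$.

For $d\ge3$, Stein (1956) and James and Stein (1961) found minimax estimators that improve on $z$. Zhou and Hwang (2005) asked whether the data can select a reduced model, with a substantial gain when that model is correct and no loss when it is wrong. They constructed minimax estimators that threshold individual coordinates. Maruyama (2014) extended their class to
$$\hat\theta_i=\Big(1-\frac{c\sigma^2}{\|z\|_p^{2-\alpha}|z_i|^\alpha}\Big)_+z_i,\qquad p>0,\quad 0\le\alpha<\frac{d-2}{d-1},\tag{1.1}$$
and to unknown $\sigma^2$.

One large coordinate is enough to switch off the thresholding in (1.1). At $\theta=(t,0,\dots,0)$ with $t\to\infty$, the risk tends to $d$ and the probability of producing any zero tends to $0$. Soft thresholding at $\sigma\sqrt{2\log d}$ has risk $O(\log d)$ at these points, but it is not minimax. See Hansen (2016) for a comparison of lasso and James–Stein shrinkage.

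In this paper we start from the estimator that one would like to use, and ask how much must be given up to make it minimax. Call $\delta:\mathbb R^d\to\mathbb R^d$ *nonexpansive* if it is 1-Lipschitz, and *firmly nonexpansive* if $2\delta(z)-z$ is 1-Lipschitz. Put
$$\kappa=4\ \text{ if $\delta$ is firmly nonexpansive},\qquad \kappa=8\ \text{ for any other nonexpansive }\delta .$$
Every convex penalized least squares fit is firmly nonexpansive. Examples are the lasso, group lasso, fused lasso, SLOPE, nuclear norm penalization and isotonic regression, with any design matrix.

Let $\mathrm{df}=\operatorname{div}\delta$ denote the degrees of freedom. In Section 2 we give an explicit estimator $\hat\theta_\delta$ such that, for all $\theta$,
$$R(\theta,\hat\theta_\delta)\le d-\sigma^2E\left[\frac{(d-\mathrm{df}-\kappa)_+^2}{\|z-\delta(z)\|^2}\right]\le\min\{d,\ R(\theta,\delta)+2\kappa\}.\tag{1.2}$$
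This estimator need not be sparse. In Section 3 we construct a nonrandomized estimator $\hat\theta^*_\delta$ with
$$\begin{aligned}R(\theta,\hat\theta^*_\delta)&\le\min\{d,\ R(\theta,\delta)+2\kappa+1\},\\ P_\theta(\hat\theta^*_\delta\ne\delta)&\le3\exp\Big(32\sqrt d-\frac{\{d-R(\theta,\delta)\}_+^2}{2048\,d}\Big).\end{aligned}\tag{1.3}$$
Thus, in high dimension and wherever $\delta$ is substantially better than $z$, a minimax estimator reproduces $\delta$ itself, with its zeros, rank or change points. Section 4 treats unknown $\sigma^2$ and discontinuous selection rules. Section 5 shows that the cost $2\kappa$ cannot be reduced below 2, and that no bounded cost is possible beyond Lipschitz constant 1.

The closest earlier results to (1.2) concern projections. Bock (1982) shrinks toward a convex polyhedron, with the better constant 2 in place of $\kappa$. Kuriki and Takemura (2000) treat convex sets with piecewise smooth boundary. For a projection, the fit does not change as $z$ moves along its residual, so Stein's identity can be applied on each normal ray. For a penalized fit, both the fit and its degrees of freedom change in that direction, and the latter can jump. We overcome this by using adjugate matrices and by averaging along the regularization path. In another direction, George (1986) obtained minimax shrinkage toward several subspaces, without thresholding.

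## 2. Minimaxity at a bounded cost: known scale

Fix a nonexpansive $\delta$, and put
$$g(z)=z-\delta(z),\qquad h=4g/\kappa .$$
The map $z-2h(z)$ is 1-Lipschitz. Hence $h$ is monotone and 1-Lipschitz, and its Jacobian $H=Dh$ satisfies $\|I-2H\|_{\rm op}\le1$. We set $H=Dg=0$ where $h$ is not differentiable and where $h=0$. This changes the derivative only on a null set. With the convention $0/0=0$, let
$$W=\frac{(\operatorname{tr}H-4)_+^2}{\|h\|^2}=\frac{(d-\mathrm{df}-\kappa)_+^2}{\|z-\delta(z)\|^2}.$$

Define scalars $\pi_j$ and matrices $T_j$, all functions of $z$, by
$$\det(I-H+\lambda H)=\sum_j\pi_j\lambda^j,\qquad \operatorname{adj}(I-H+\lambda H)=\sum_jT_j\lambda^j,\tag{2.1}$$
where adj is the adjugate. Put
$$T=\sum_j(j-3)_+T_j,\qquad a=\Big\{\sum_j(j-3)_+^2\pi_j\Big\}^{1/2},\qquad w=\sum_{j\ge4}\pi_j.\tag{2.2}$$
By Lemma A.1 in the Appendix, $(\pi_j)$ is a probability vector.

For $\lambda\ge1$, the map $F_\lambda(x)=x+(\lambda-1)h(x)$ is Lipschitz and strongly monotone. It is therefore a bi-Lipschitz bijection of $\mathbb R^d$. With $x=F_\lambda^{-1}(z)$, define
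$$v_\lambda(z)=h(x),\qquad w_\lambda(z)=\frac{\sum_{j\ge4}\pi_j(x)\lambda^j}{\sum_j\pi_j(x)\lambda^j}\in[0,1].$$
Note that $w_1=w$ and
$$\|h(z)\|\le\|h(x)\|+\|z-x\|=\lambda\|v_\lambda(z)\|.\tag{2.3}$$
Our estimator is
$$\hat\theta_\delta=z-\sigma^2\xi(z),\qquad \xi=\frac{Th}{\|h\|^2}+\int_1^\infty\frac{w_\lambda v_\lambda}{\|v_\lambda\|^2}\,\frac{d\lambda}{\lambda^3},\tag{2.4}$$
with $\xi=0$ where $h=0$. Remark 2.1 gives its simpler form for the lasso.

For $\epsilon>0$, let $\xi_\epsilon$ and $W_\epsilon$ be obtained from $\xi$ and $W$ by replacing the denominators $\|h\|^2$ and $\|v_\lambda\|^2$ with $\|h\|^2+\epsilon$ and $\|v_\lambda\|^2+\epsilon$. Both are bounded. As $\epsilon\downarrow0$, we have $W_\epsilon\uparrow W$ and $\xi_\epsilon\to\xi$ pointwise. The last assertion follows from (2.3) where $h\ne0$, and from $v_\lambda=0$ where $h=0$.

The field $\xi_\epsilon$ may be discontinuous, but it satisfies Stein's differential inequality in weak form.

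**Lemma 2.1.** *Let $\psi\ge0$ be Lipschitz, with $\psi$ and $\nabla\psi$ integrable. Then*
$$-2\int\xi_\epsilon\cdot\nabla\psi\ \ge\ \int\big(\|\xi_\epsilon\|^2+W_\epsilon\big)\psi.\tag{2.5}$$

*Proof.* By approximation, we may take $\psi$ smooth with compact support. Write $\rho=\|h\|^2+\epsilon$ and $\xi_\epsilon=U+V$, where $U=Th/\rho$ and $V$ is the integral term. Divergences of $U$ and $V$ are taken in the sense of distributions.

[The term $U$] Piola's identity states that
$$\int\operatorname{tr}\{\operatorname{adj}(DF)\,DY\}=0$$
for Lipschitz maps $F,Y:\mathbb R^d\to\mathbb R^d$ with $Y$ compactly supported. For smooth $F$, this says that the rows of the cofactor matrix are divergence free (Evans, 2010, Section 8.1.4). The Lipschitz case follows by mollification.

Take $F=F_\lambda$ and compare powers of $\lambda$. This gives $\int\operatorname{tr}(T\,DY)=0$. With $Y=\psi h/\rho$, Part 3 of Lemma A.1 yields
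$$\operatorname{div}U=\frac1\rho\Big\{\operatorname{tr}(TH)-\frac{2h^\top HTh}{\rho}\Big\}\ge\frac{a^2-w}{\rho}.\tag{2.6}$$
Part 2 of the same lemma gives $\|U\|\le a/\sqrt\rho$.

[The term $V$] Let $V^\Lambda$ be the integral over $1\le\lambda\le\Lambda$. Substitute $z=F_\lambda(x)$, whose Jacobian determinant is $\sum_j\pi_j(x)\lambda^j$. Since $h(x)\cdot\nabla\psi(F_\lambda(x))=\partial_\lambda\{\psi(F_\lambda(x))\}$,
$$-\int V^\Lambda\cdot\nabla\psi=-\int\sum_{j\ge4}\frac{\pi_j(x)}{\rho(x)}\int_1^\Lambda\lambda^{j-3}\,\partial_\lambda\{\psi(F_\lambda(x))\}\,d\lambda\,dx.$$
After integration by parts in $\lambda$, the right side is
$$\int\sum_{j\ge4}\frac{\pi_j(x)}{\rho(x)}\Big\{\psi(x)-\Lambda^{j-3}\psi(F_\Lambda(x))+(j-3)\int_1^\Lambda\lambda^{j-4}\psi(F_\lambda(x))\,d\lambda\Big\}dx.$$
Use $j-3\ge1$ and change variables back. The expression is at least
$$\int\psi\,\Big\{\frac w\rho-\frac1{\epsilon\Lambda^3}+\int_1^\Lambda\frac{w_\lambda}{\|v_\lambda\|^2+\epsilon}\,\frac{d\lambda}{\lambda^4}\Big\}.$$
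Since $\int_1^\infty\lambda^{-2}d\lambda=1$ and $w_\lambda^2\le w_\lambda$, the Cauchy–Schwarz inequality gives
$$\|V\|^2\le\int_1^\infty\frac{w_\lambda}{\|v_\lambda\|^2+\epsilon}\,\frac{d\lambda}{\lambda^4}\le\frac1\rho,$$
where the last step uses (2.3). Letting $\Lambda\to\infty$, we obtain
$$\operatorname{div}V\ge w/\rho+\|V\|^2.\tag{2.7}$$

[The sum] The terms $w/\rho$ in (2.6) and (2.7) cancel. Hence
$$\begin{aligned}2\operatorname{div}\xi_\epsilon-\|\xi_\epsilon\|^2&\ge\frac{2a^2}\rho+2\|V\|^2-\Big(\frac a{\sqrt\rho}+\|V\|\Big)^2\\&=\Big(\frac a{\sqrt\rho}-\|V\|\Big)^2\ \ge\ \frac{(a-1)_+^2}\rho .\end{aligned}$$
Finally, $a\ge\sum_j(j-3)\pi_j=\operatorname{tr}H-3$ by Part 1 of Lemma A.1. ∎

**Theorem 2.1.** *For every $d$ and every nonexpansive $\delta$, the estimator (2.4) satisfies*
$$R(\theta,\hat\theta_\delta)\le d-\sigma^2E[W(z)]\le\min\{d,\ R(\theta,\delta)+2\kappa\}\quad\text{for all }\theta.$$
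*In particular it is minimax. Its risk is below $d$ everywhere if $\mathrm{df}<d-\kappa$ on a set of positive measure.*

*Proof.* Take $\psi$ in (2.5) to be the density of $z$. Then
$$R(\theta,z-\sigma^2\xi_\epsilon)=d-2E[(z-\theta)\cdot\xi_\epsilon]+\sigma^2E\|\xi_\epsilon\|^2\le d-\sigma^2E[W_\epsilon].\tag{2.8}$$
Fatou's lemma and monotone convergence give the first inequality.

By the identity of Stein (1981),
$$R(\theta,\delta)=d-E[G],\qquad G=2\operatorname{div}g-\|g\|^2/\sigma^2.\tag{2.9}$$
The elementary bound $x^2/y\ge2x-y$ for $y>0$ shows that
$$\sigma^2W\ge(G-2\kappa)_+.\tag{2.10}$$
The second inequality follows. ∎

*Remark 2.1 (Regression).* Let $y\sim N(X\beta,\sigma^2I)$, where $X$ has rank $d$, and let the columns of $Q$ be an orthonormal basis of the range of $X$. Put $z=Q^\top y$ and $\theta=Q^\top X\beta$. Then $R$ is the prediction risk at the design points, divided by $\sigma^2$, and $z$ corresponds to least squares.

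Let $J$ be a proper convex penalty such that $\|y-Xb\|^2/2+J(b)$ has a minimizer $\hat\beta$ for every $y$. Put $\delta(z)=Q^\top X\hat\beta$. Since $X^\top(y-X\hat\beta)\in\partial J(\hat\beta)$ and $\partial J$ is monotone,
$$\{\delta(z)-\delta(z')\}\cdot\{g(z)-g(z')\}\ge0.$$
This is equivalent to firm nonexpansiveness. So the cost of minimaxity is at most 8, with no condition on $X$.

For the lasso, $H$ is almost everywhere the orthogonal projector onto the complement of the span of the active columns of $Q^\top X$ (Tibshirani and Taylor, 2012). Let $\delta_\lambda$ be the fit with penalty $\lambda J$, and put $r_\lambda=z-\delta_\lambda(z)$ and $K_\lambda=d-\operatorname{div}\delta_\lambda(z)$. Then $r_\lambda=\lambda v_\lambda$, and (2.4) becomes
$$\xi=\frac{(K_1-3)_+\,r_1-1\{K_1\ge4\}\,Hr_1}{\|r_1\|^2}+\int_1^\infty1\{K_\lambda\ge4\}\frac{r_\lambda}{\|r_\lambda\|^2}\,\frac{d\lambda}{\lambda^2}.$$
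This can be computed from the lasso path.

*Remark 2.2.* Taking $\psi=f^2$ in (2.5) and completing the square gives a Hardy inequality for every firmly nonexpansive $h$:
$$\int\frac{(\operatorname{div}h-4)_+^2}{\|h\|^2}f^2\le4\int\|\nabla f\|^2,\qquad f\in C_c^\infty(\mathbb R^d).$$
Integration along curves, as used for $V$, is a familiar route to Hardy inequalities; see, for example, Paschalis (2021). No second derivative of $h$ appears in (2.6). A cancellation of the same kind underlies the second-order Stein formula of Bellec and Zhang (2021).

## 3. Minimaxity with the original fit: known scale

We now use $\delta$ where its estimated risk is good, and $\hat\theta_\delta$ elsewhere. By rescaling, take $\sigma=1$. The estimated gain $G$ in (2.9) may be discontinuous, so we base the switch on a smoothed version of the set where $G$ is large.

Let $N\sim N_d(0,I_d)$, $\eta=d^{-1/4}$ and $t=4d^{1/4}$. Define
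$$\Omega=\{G\ge2\kappa+2\},\qquad q(y)=\Pr(y+\eta N\notin\Omega),\qquad L=\sqrt{2\log(1/q)}.$$
The complement of $\Omega$ has positive measure, since otherwise (2.9) would contradict the minimaxity of $z$. So $L$ is finite. Put
$$\omega=\frac\pi2\min\{1,(L/t-1)_+\},\qquad\chi=\sin^2\omega,\qquad\hat\theta^*_\delta=\chi\,\delta+(1-\chi)\,\hat\theta_\delta.\tag{3.1}$$
The squared sine is borrowed from the IMS localization formula for Schrödinger operators (Simon, 1983).

**Lemma 3.1.** *Let $B=\{L>t\}$. Then*
$$d-R(\theta,\hat\theta^*_\delta)\ge E\big[\chi G+(1-\chi)W-1_B\big].\tag{3.2}$$

*Proof.* Let $\varphi$ be the density of $z$, and put $\zeta=\chi g+(1-\chi)\xi_\epsilon$ and $\Delta=g-\xi_\epsilon$. Then
$$\|\zeta\|^2=\chi\|g\|^2+(1-\chi)\|\xi_\epsilon\|^2-\chi(1-\chi)\|\Delta\|^2.$$
By Part 1 of Lemma A.2, $\omega$ is Lipschitz with constant $\pi/(2t\eta)=\pi/8$. Apply Stein's identity to $\chi g$, and Lemma 2.1 with $\psi=(1-\chi)\varphi$. This gives
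$$d-R(\theta,z-\zeta)\ge E\big[\chi G+(1-\chi)W_\epsilon+\chi(1-\chi)\|\Delta\|^2+2\nabla\chi\cdot\Delta\big].$$
The last two terms sum to
$$\|\sin\omega\cos\omega\,\Delta+2\nabla\omega\|^2-4\|\nabla\omega\|^2.$$
Since $\omega=0$ off $B$ and $\pi^2/16<1$, we have $4\|\nabla\omega\|^2\le1_B$ almost everywhere. Now let $\epsilon\downarrow0$ as in Theorem 2.1. ∎

The integrand in (3.2) can be negative on $B\setminus\Omega$. For exact minimaxity, the probability of this set must be small *relative to* $P_\theta(\Omega)$, even when $\theta$ is far from $\Omega$. Part 2 of Lemma A.2 supplies such a bound.

**Theorem 3.1.** *For every $d$ and every nonexpansive $\delta$, the estimator (3.1) has the following properties at every $\theta$.*

1. $R(\theta,\hat\theta^*_\delta)\le\min\{d,\ R(\theta,\delta)+2\kappa+1\}$.
2. *With $\Gamma=\{d-R(\theta,\delta)\}_+$,*
$$P_\theta(\hat\theta^*_\delta\ne\delta)\le3\exp\{32\sqrt d-\Gamma^2/(2048d)\}.$$

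*Proof.* [Part 1] By (2.10), the integrand in (3.2) is at least $G-2\kappa-1$. This proves the bound $R(\theta,\delta)+2\kappa+1$. It also shows that the integrand is at least 1 on $\Omega$. Off $B$, the integrand equals $W\ge0$.

It remains to consider $A=B\setminus\Omega$. For $y\in B$ we have $q(y)<e^{-8\sqrt d}<1/2$, while $\Pr(\|N\|^2\le2d)\ge1/2$. So some $y'\in\Omega$ satisfies $\|y-y'\|\le\sqrt{2d}$. The map $g$ is monotone and 2-Lipschitz, so $0\le\operatorname{div}g\le2d$. Therefore $\|g(y')\|^2\le4d$, and
$$\|g(y)\|\le(2+2\sqrt2)\sqrt d.$$
On $A$, the integrand is consequently at least $-\|g\|^2-1\ge-25d$.

Part 2 of Lemma A.2, with $\tau=e^{-8\sqrt d}$, gives $P_\theta(A)\le16e^{-7\sqrt d}P_\theta(\Omega)$. Hence
$$d-R(\theta,\hat\theta^*_\delta)\ge\big(1-400\,d\,e^{-7\sqrt d}\big)P_\theta(\Omega)\ge0,$$
because $de^{-7\sqrt d}\le e^{-7}<1/400$ for $d\ge1$.

[Part 2] The claim is trivial unless $\Gamma>256$. In that case $d\ge2$ and $\Gamma/2\ge2\kappa+2$, so Lemma A.3 gives
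$$P_\theta(\Omega^c)\le4\exp\{-\Gamma^2/(1024d)\}.$$
The two estimators agree unless $L<2t$, that is, unless $q>e^{-32\sqrt d}$. By Markov's inequality and Part 4 of Lemma A.2, this event has probability at most $e^{32\sqrt d}\{2P_\theta(\Omega^c)\}^{1/2}$. ∎

*Remark 3.1.* Part 1 is useful in moderate dimension. The constants in Part 2 are crude, and its interest is asymptotic. For fixed $\varepsilon>0$, the probability of disagreement is exponentially small in $d$, uniformly over all $\delta$ and $\theta$ with $R(\theta,\delta)\le(1-\varepsilon)d$. In regression we may report $\hat\beta$ itself when $\chi=1$. On this parameter set, selection consistency, limit distributions and asymptotic false discovery rates of $\hat\beta$ then carry over to an estimator that is never worse than least squares.

*Remark 3.2.* As an example, let $\delta$ be SLOPE with identity design and weights $\sigma\Phi^{-1}(1-iq_0/(2d))$, where $0<q_0<1$ is fixed. Its false discovery rate is at most $q_0$ (Bogdan et al., 2015). Its maximum risk over $k$-sparse vectors is $(2+o(1))k\log(d/k)$ when $k\ge1$ and $k/d\to0$, which is the optimal value (Su and Candès, 2016, Theorem 1.1). By Theorem 3.1, $\hat\theta^*_\delta$ is minimax on $\mathbb R^d$ and attains the same sparse risk without knowing $k$. On these sparse classes its false discovery rate is at most $q_0+o(1)$.

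## 4. Minimax modification: unknown scale

Now let $\sigma^2$ be unknown, and suppose that $s\sim\sigma^2\chi^2_n$, $n\ge1$, is observed independently of $z$. Write $\hat\sigma^2=s/(n+2)$. The field $\xi$ depends only on $\delta$, so in this section we put
$$\hat\theta_\delta=z-\hat\sigma^2\xi(z).\tag{4.1}$$

**Theorem 4.1.** *For every nonexpansive $\delta$ and all $(\theta,\sigma)$, the estimator (4.1) satisfies*
$$R(\theta,\hat\theta_\delta)\le d-\frac n{n+2}\sigma^2E[W]\le\min\Big\{d,\ R(\theta,\delta)+2\kappa+\frac{2d}{n+2}\Big\}.$$

*Proof.* We have $E[\hat\sigma^2/\sigma^2]=E[\hat\sigma^4/\sigma^4]=n/(n+2)$. So replacing $\sigma^2$ by $\hat\sigma^2$ in the estimator multiplies both terms containing $\xi_\epsilon$ in (2.8) by $n/(n+2)$. Let $\epsilon\downarrow0$, and use (2.9) and (2.10). ∎

The gain in Theorem 4.1 can be spent on reproducing an arbitrary estimator $\tilde\delta$, with $\delta$ acting as a pilot. No continuity is required of $\tilde\delta$. It may be hard thresholding, best subset selection, a refitted lasso, or $\delta$ itself.

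**Theorem 4.2.** *There is a universal constant $C$ with the following property. For every nonexpansive $\delta$ and every measurable $\tilde\delta(z,s)$, some nonrandomized minimax estimator $\hat\theta^\dagger(z,s)$ satisfies, for all $(\theta,\sigma)$,*
$$P_{\theta,\sigma}(\hat\theta^\dagger\ne\tilde\delta)\le C\Big\{\frac{R(\theta,\delta)+R(\theta,\tilde\delta)+1}d+\frac1n\Big\}.$$

*Proof.* For $v>0$, put
$$\Omega_v=\{vW\ge d/16\},\qquad B_v=\Big\{y:\Pr\big(y+\sqrt{v/(10d)}\,N\notin\Omega_v\big)\le\tfrac1{10}\Big\}.$$
Let $c=1/24000$, and let $\mathcal E$ be the event that
$$z\in B_{\hat\sigma^2},\qquad\|\tilde\delta-z\|^2\le4d\hat\sigma^2,\qquad\|\tilde\delta-\hat\theta_\delta\|^2\le c^2d\hat\sigma^2.\tag{4.2}$$
Set $\hat\theta^\dagger=\tilde\delta$ on $\mathcal E$, and $\hat\theta^\dagger=\hat\theta_\delta$ otherwise. The construction does not use $\sigma$ and commutes with rescaling. So we may assume $\sigma=1$ and write $u=\hat\sigma^2$.

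[Minimaxity] Put $\eta=\sqrt{u/(10d)}$. On $\mathcal E$, the increase in loss over $\hat\theta_\delta$ is at most
$$\begin{aligned}2\|\tilde\delta-\hat\theta_\delta\|\,\|\tilde\delta-\theta\|&\le2c\sqrt{ud}\,\big(\|z-\theta\|+2\sqrt{ud}\big)\\&\le4cd(\sqrt{10}+u)\,e^{\eta\|z-\theta\|/2}.\end{aligned}$$
Condition on $u$. Apply Part 3 of Lemma A.2, and then Markov's inequality $P_\theta(\Omega_u)\le16uE[W]/d$. The increase in risk is at most
$$640\,c\,E\big[u(\sqrt{10}+u)e^{u/2}\big]\,E[W].$$
Now $u(\sqrt{10}+u)\le4.5e^{u/2}$ and $E[e^u]=(1+2/n)^{n/2}\le e$. So the increase is at most $E[W]/3$. Since $n/(n+2)\ge1/3$, Theorem 4.1 shows that $\hat\theta^\dagger$ is minimax.

[Agreement] We may assume $d\ge128$ and $R(\theta,\delta)\le d/2$, since otherwise the bound is trivial for large $C$. We have
$$\Pr(u\notin[1/2,2])\le4E(u-1)^2=8/(n+2).$$
Suppose that $u\in[1/2,2]$. By (2.10), $\Omega_u\supset\{G\ge d/4\}$. Markov's inequality, Part 4 of Lemma A.2 and Lemma A.3 give $P_\theta(z\notin B_u)\le30e^{-d/8192}$.

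The other two conditions in (4.2) hold if $\|z-\theta\|^2\le3d/2$ and both $\tilde\delta$ and $\hat\theta_\delta$ lie within $c\sqrt d/3$ of $\theta$. By the inequalities of Chebyshev and Markov, this fails with probability at most
$$\frac8d+\frac{9\{R(\theta,\tilde\delta)+R(\theta,\hat\theta_\delta)\}}{c^2d}.$$
Theorem 4.1 completes the proof. ∎

*Remark 4.1.* By conditioning, both theorems remain true if $\delta$ is tuned with a statistic independent of $(z,s)$. In regression, one part of the residual sum of squares can set the penalty level while the rest supplies $s$. For known $\sigma$, the same proof gives Theorem 4.2 without the term $1/n$. The exponential agreement of Theorem 3.1 is established here only for known scale.

## 5. Lower bounds for the cost of minimaxity

We return to known $\sigma=1$. The next theorem shows that a positive cost is necessary, that the Lipschitz constant 1 is the exact boundary for a bounded cost, and that the exponent in Theorem 3.1 has the right order in $d$.

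**Theorem 5.1.** *Let $\hat\theta$ be any minimax estimator.*

1. *If $d\ge2$ and $\delta$ is the orthogonal projection onto a subspace of codimension 2, then*
$$\sup_\theta\{R(\theta,\hat\theta)-R(\theta,\delta)\}\ge2.$$
2. *For $0<\varepsilon\le1$, the estimator $\delta_i(z)=z_i-\varepsilon\sin z_i$ is $(1+\varepsilon)$-Lipschitz, and*
$$\sup_\theta\{R(\theta,\hat\theta)-R(\theta,\delta)\}\ge\varepsilon d/2.$$
3. *For $\delta\equiv0$, which has $R(0,\delta)=0$, we have $P_0(\hat\theta\ne\delta)\ge e^{-2d}/4$.*

*Proof.* [Part 1] Write $z=(z_1,z_2)\in\mathbb R^{d-2}\times\mathbb R^2$, with the subspace given by $\theta_2=0$. There $R(\theta,\delta)=d-2$. Suppose that $R(\theta,\hat\theta)\le d-\gamma$ on the subspace, for some $\gamma>0$.

Give $\theta_1$ the prior $N(0,mI)$. For each fixed $\theta_2$, the average risk in the first block is at least $(d-2)m/(m+1)$. Let $f_m(z_2)$ be the average of the second block of $\hat\theta$ over $z_1\sim N(0,(m+1)I)$. By Jensen's inequality,
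$$E_{\theta_2}\|f_m-\theta_2\|^2\le2+\frac{d-2}{m+1}-\gamma1\{\theta_2=0\}.$$
The sequence $f_m$ is bounded in $L^2(N(0,I_2))$. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge almost everywhere. By convexity and Fatou's lemma, the limit has risk at most 2 everywhere and at most $2-\gamma$ at the origin. This contradicts the admissibility of $z_2$ in dimension two (Stein, 1956).

[Part 2] For $\theta\in2\pi\mathbb Z^d$, Stein's identity gives
$$R(\theta,\delta)=d\{1-2\varepsilon e^{-1/2}+\varepsilon^2(1-e^{-2})/2\}<d-\varepsilon d/2.$$
So $\Theta_0=\{\theta:R(\theta,\delta)<d-\varepsilon d/2\}$ is nonempty, open and periodic. Its probability under the prior $N(0,mI_d)$ stays bounded away from 0 as $m\to\infty$. Under that prior, the nonnegative function $d-R(\theta,\hat\theta)$ has mean at most $d/(m+1)$. Hence $\sup_{\Theta_0}R(\theta,\hat\theta)=d$.

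[Part 3] If $\|\theta\|^2=2d$, minimaxity forces $P_\theta(\hat\theta\ne0)\ge1/2$. By the Cauchy–Schwarz inequality, $P_\theta(\hat\theta\ne0)^2\le e^{2d}P_0(\hat\theta\ne0)$. ∎

For convex penalties, the best universal cost therefore lies between 2 and 8. We have not determined its exact value.

## Appendix A. Matrix and Gaussian inequalities

**Lemma A.1.** *Let $H$ be a real $d\times d$ matrix with $\|I-2H\|_{\rm op}\le1$, and use the notation (2.1)–(2.2).*

1. $\pi_j\ge0$, $\sum_j\pi_j=1$ and $\sum_jj\pi_j=\operatorname{tr}H$.
2. $\|T\|_{\rm op}\le a$.
3. $\operatorname{tr}(TH)-2e^\top HTe\ge a^2-w$ *for every vector $e$ with $\|e\|\le1$.*

*Proof.* Put $M_\lambda=I-H+\lambda H$ and $\alpha_j=(j-3)_+$. Jacobi's formula is $\partial_\lambda\det M_\lambda=\operatorname{tr}\{\operatorname{adj}(M_\lambda)H\}$. Together with $M_1=I$, it gives the two equalities in Part 1, and also
$$\operatorname{tr}(TH)=\sum_jj\alpha_{j-1}\pi_j.\tag{A.1}$$

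We first reduce to the case where $2H-I$ is orthogonal. Take a singular value decomposition $2H-I=\sum_is_ix_iy_i^\top$, with $s_i\in[0,1]$. Replace the $s_i$ by independent random signs with means $s_i$, and call the resulting matrix $2\tilde H-I$. It is orthogonal.

Each sign multiplies a matrix of rank one, so every minor of $\tilde M_\lambda$ is affine in each sign separately. Moreover,
$$(\lambda-1)H\operatorname{adj}M_\lambda=(\det M_\lambda)I-\operatorname{adj}M_\lambda.$$
Hence $\pi_j$, $T$ and $HT$ are the expectations of the corresponding quantities for $\tilde H$. Parts 1 and 3 are linear in these quantities, and Part 2 is preserved under averaging by Jensen's inequality.

So assume that $2H-I$ is orthogonal. Then $H$ is normal, and each eigenvalue $\mu$ satisfies $\operatorname{Re}\mu=|\mu|^2$.

[Part 1] The real eigenvalues are 0 and 1, and contribute factors 1 and $\lambda$ to $\det M_\lambda$. A nonreal pair $\mu,\bar\mu$ contributes $1-r+r\lambda^2$, where $r=|\mu|^2\in(0,1)$. So $\det M_\lambda=E[\lambda^K]$, where $K$ is a sum of independent variables, one for each factor. Thus $\pi_j=\Pr(K=j)\ge0$.

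[Part 2] A unitary eigenbasis of $H$ also diagonalizes $T$. The eigenvalue of $\operatorname{adj}M_\lambda$ corresponding to $\mu$ is $\det M_\lambda/(1-\mu+\lambda\mu)$. Let $\nu$ be the corresponding eigenvalue of $T$.

If $\mu=0$, then $\nu=E[\alpha_K]$. If $\mu=1$, then $\nu=E[\alpha_{K-1}]$. In both cases $0\le\nu\le a$. If $\mu$ is nonreal, let $K'$ be $K$ without the summand for $\mu,\bar\mu$. Then
$$\nu=(1-\bar\mu)E[\alpha_{K'}]+\bar\mu E[\alpha_{K'+1}].$$
Since $\operatorname{Re}\{\mu(1-\bar\mu)\}=0$ and $\alpha_j$ is nondecreasing,
$$|\nu|^2=(1-r)(E[\alpha_{K'}])^2+r(E[\alpha_{K'+1}])^2\le E[\alpha_K^2]=a^2.$$

[Part 3] In the three cases above, $\operatorname{Re}(\mu\nu)$ equals $0$, $E[\alpha_{K-1}]$ and $rE[\alpha_{K'+1}]$, respectively. Each is at most $E[\alpha_{K-1}]$. As $HT$ is normal, $e^\top HTe\le E[\alpha_{K-1}]$. By (A.1), the left side of Part 3 is at least
$$E[(K-2)(K-4)_+]=E\big[(K-3)_+^2-1\{K\ge4\}\big]=a^2-w.\qquad∎$$

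**Lemma A.2.** *Let $z\sim N_d(\theta,I_d)$, let $\Omega$ be a Borel set, and put $q(y)=\Pr(y+\eta N\notin\Omega)$ with $\eta>0$.*

1. *If $\Omega^c$ has positive measure, then $L=\sqrt{2\log(1/q)}$ is $(1/\eta)$-Lipschitz.*
2. *If $0<\tau\le e^{-\eta^2d/2}/4$, then*
$$P_\theta(z\notin\Omega,\ q(z)\le\tau)\le16\tau e^{\eta^2d}P_\theta(\Omega).$$
3. $E\big[1\{q(z)\le1/10\}\,e^{\eta\|z-\theta\|/2}\big]\le10e^{5\eta^2d}P_\theta(\Omega)$.
4. *If $d\ge2$ and $\eta^4\le1/d$, then $E[q(z)]\le\{2P_\theta(\Omega^c)\}^{1/2}$.*

*Proof.* Let $\varphi$ and $\varphi_\eta$ be the densities of $z$ and $\eta N$.

[Part 1] If $\Omega$ is null, then $L=0$. Otherwise $q$ is smooth and $0<q<1$. We have $\nabla\log q(y)=m/\eta$, where $m=E[N\mid y+\eta N\notin\Omega]$. By Jensen's inequality,
$$e^{\|m\|^2}\le E[e^{m\cdot N}\mid y+\eta N\notin\Omega]\le e^{\|m\|^2/2}/q(y).$$
So $\|m\|\le L$, and $\|\nabla L\|=\|m\|/(\eta L)\le1/\eta$.

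[Part 2] Consider the Metropolis kernel
$$k(y,y')=\min\{\varphi(y),\varphi(y')\}\,\varphi_\eta(y-y'),$$
and write $\mathcal Q(A,A')=\int_A\int_{A'}k$. The kernel is positive semidefinite, because $\varphi_\eta(y-y')$ is, and
$$\min\{\varphi(y),\varphi(y')\}=\int_0^\infty1\{\varphi(y)>r\}1\{\varphi(y')>r\}\,dr.$$
By the symmetry of $N$ and Jensen's inequality,
$$\int k(y,y')\,dy'\ge\varphi(y)\,E\big[1\{N\cdot(y-\theta)\le0\}e^{-\eta^2\|N\|^2/2}\big]\ge b\,\varphi(y),$$
where $b=e^{-\eta^2d/2}/2$. Also $\int_{\Omega^c}k(y,y')\,dy'\le\varphi(y)q(y)$. For $A=\Omega^c\cap\{q\le\tau\}$, it follows that
$$\mathcal Q(A,\Omega)\ge(b-\tau)P_\theta(A),\qquad\mathcal Q(A,A)\le\tau P_\theta(A),\qquad\mathcal Q(\Omega,\Omega)\le P_\theta(\Omega).$$
Now use $\mathcal Q(A,\Omega)^2\le\mathcal Q(A,A)\mathcal Q(\Omega,\Omega)$ and $b-\tau\ge b/2$.

[Part 3] By translation invariance of Lebesgue measure,
$$P_\theta(\Omega)=\int\varphi(y)\,E\big[1_\Omega(y+\eta N)\,e^{-\eta N\cdot(y-\theta)-\eta^2\|N\|^2/2}\big]\,dy.$$
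If $q(y)\le1/10$, the three events
$$N\cdot(y-\theta)\le-\|y-\theta\|/2,\qquad\|N\|^2\le10d,\qquad y+\eta N\in\Omega$$
hold together with probability at least $\Phi(-1/2)-2/10>1/10$. Restrict the expectation to their intersection.

[Part 4] Let $f$ be the density of $N_d(\theta,(1+\eta^2)I_d)$. Then $E[q(z)]=\int_{\Omega^c}f$, and $\int f^2/\varphi=(1-\eta^4)^{-d/2}\le2$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma A.3.** *Let $\sigma=1$, let $\delta$ be nonexpansive, and suppose that $\Gamma=d-R(\theta,\delta)>0$. Then $G$ in (2.9) satisfies*
$$P_\theta(G<\Gamma/2)\le4\exp\{-\Gamma^2/(1024d)\}.$$

*Proof.* Put $N=z-\theta$ and $x=\Gamma^2/(1024d)\le d/1024$. We have the identity
$$G=\|N\|^2-\|\delta-\theta\|^2-2(N\cdot g-\operatorname{div}g).\tag{A.2}$$
A 1-Lipschitz function of $N$ exceeds its mean by more than $\sqrt{2x}$ with probability at most $e^{-x}$. Also $\Pr(\|N\|^2<d-2\sqrt{dx})\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1). So with probability at least $1-3e^{-x}$,
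$$\|\delta-\theta\|\le\sqrt{R(\theta,\delta)}+\sqrt{2x},\qquad\|N\|\le\sqrt d+\sqrt{2x},\qquad\|N\|^2\ge d-2\sqrt{dx}.$$
On this event, $\|\delta-\theta\|^2\le R(\theta,\delta)+3\sqrt{dx}$ and $\|g\|^2\le6d$.

Let $b=\sqrt{x/(7d)}\le1/4$. Since $g$ is 2-Lipschitz, $z\mapsto z-bg(z)$ is a bi-Lipschitz bijection. Changing variables in the normal density gives
$$E\big[\exp(bN\cdot g-b^2\|g\|^2/2)\det(I-bDg)\big]=1.$$
The power series of the logarithm shows that $\log\det(I-bDg)\ge-b\operatorname{div}g-4b^2d$. By Markov's inequality, outside one further event of probability at most $e^{-x}$,
$$N\cdot g-\operatorname{div}g\le x/b+b\|g\|^2/2+4bd\le2\sqrt{7dx}.$$
Substitution in (A.2) gives $G\ge\Gamma-(5+4\sqrt7)\sqrt{dx}\ge\Gamma-16\sqrt{dx}=\Gamma/2$. ∎
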